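\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{ROBUST IMPLEMENTABILITY ON THE UNRESTRICTED DOMAIN: PERSONAL SPHERES AND CONTRACTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which social choice rules remain implementable when players need not know each other's preferences. The outcome set is finite, the domain is unrestricted and values are private. A rule is \emph{robustly implementable} if one deterministic mechanism has exactly the desirable outcomes as its pure Bayesian equilibrium outcomes, at every state of every finite type space with a full-support common prior. With three or more players, the robustly implementable rules are exactly the unions of \emph{personal spheres} and \emph{contracts}. In a personal sphere, one player chooses from a fixed set of outcomes. In a contract, a default is always desirable, and a proposal is desirable too when all members of a fixed group consent to it. With two players, the rule must be one sphere or a union of contracts with one default. Both characterisations also hold for finite mechanisms with lotteries and mixed equilibria, provided that type spaces without a common prior are included. For strict preferences and this larger class of type spaces, three simple conditions characterise the rules whose outcomes can all be reached when undesirable equilibria are ignored.
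\end{abstract}

\noindent\textbf{Keywords:} liberalism, robust implementation, Bayesian equilibrium, mechanism, rights.

\noindent\textbf{JEL codes:} D71, D82.

\section{Introduction}\label{sec.int}

\textsc{Ever since Sen} (1970) found that individual rights can conflict with the Pareto principle, liberalism has been studied as a demand that other demands may crowd out. Implementability is one such demand. In the theory of Maskin (1999), a social choice rule lists the desirable outcomes at each preference profile, and the designer seeks a mechanism whose Nash equilibria produce those outcomes and no others. Hermida-Rivera (2025) brought the two demands together. He showed that a Nash implementable rule can make every player decisive over some pair of outcomes precisely when there are $n\geqslant3$ players and at least $2n$ outcomes. His rule gives the players disjoint pairs and selects each player's favourite from his own pair.

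Nash implementation presumes that the players know each other's preferences. That presumption sits badly with liberalism, since one reason to leave a decision to an individual is that nobody else knows what he wants. Hermida-Rivera's mechanism, however, turns out to work whatever the players believe about one another. This observation raises the converse question: which other rules can be implemented regardless of what the players know?

This paper answers that question for finitely many outcomes, the unrestricted domain and private values. Call a rule \emph{robustly implementable} if some deterministic mechanism has exactly the desirable outcomes as its pure Bayesian equilibrium outcomes, at every state of every finite type space with a full-support common prior. Two kinds of rule are central. A \emph{personal sphere} selects one player's best outcomes from a fixed set. A \emph{contract} always selects a default, and it also selects a proposal when every member of a fixed group likes the proposal at least as much as the default. Call a union of spheres and contracts \emph{libertarian}.\footnote{The term describes the kind of powers that a rule grants, not how evenly they are shared. Hermida-Rivera's rule is libertarian, and so is a dictatorship.}

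Theorem \ref{th.1} shows that with three or more players, a rule is robustly implementable if and only if it is libertarian. No efficiency, range or symmetry assumption is made. Theorem \ref{th.2} settles the two-player case: either one player chooses from a fixed set, or there is one default that the players can leave by mutual consent. Both theorems also hold for finite mechanisms with lotteries and mixed equilibria, if the mechanism must work without a common prior as well.

Individual choice and voluntary agreement are therefore the only grounds on which a robustly implementable rule can select an outcome. This has three consequences (Corollary \ref{cor}). First, a right in Sen's sense over an outcome that is ever selected must come with a personal sphere, and nobody else's right can overlap with it. In the terms of Berlin (1958), negative liberty brings positive liberty with it. Second, a robustly implementable rule that respects unanimity just collects the favourite outcomes of a fixed group. Third, with three or more players, there are exactly as many anonymous, neutral and robustly implementable rules as there are outcomes.

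Theorem \ref{th.3} isolates the part of this rigidity that is due to incentives alone. It lets the designer use any mechanism, tailor it to the type space and ignore undesirable equilibria. He need only reach each desirable outcome in an equilibrium that produces nothing undesirable at other states. For strict preferences, and with no common prior assumed, three conditions characterise the rules for which he can do so. Majority rule between two outcomes meets them. The Pareto rule over three or more outcomes does not.

For single-valued rules, much is already known. Incentive compatibility on all type spaces then amounts to strategy-proofness, so the theorem of Gibbard (1973) and Satterthwaite (1975) applies. Saijo, Sj\"ostr\"om and Yamato (2007) and Bergemann and Morris (2011) study the removal of undesirable equilibria for such rules. For multi-valued rules, Bergemann and Morris (2005) show that the reduction to ex post incentives can fail, and Section \ref{sub.agenda} shows that it fails for the problem of Theorem \ref{th.3}. Other work on multi-valued rules starts from a belief-free notion: ex post equilibrium in Bergemann and Morris (2008), and strategy-proofness with respect to sets in Duggan and Schwartz (2000), Barber\`a, Dutta and Sen (2001) and Ching and Zhou (2002). The result closest in form to Theorem \ref{th.1} is Gibbard's (1977) decomposition of strategy-proof random schemes into components that involve one player or two outcomes. Here a similar decomposition is obtained from Bayesian equilibrium, and the two-outcome components are reduced to unanimous consent.

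The results have two limits. They require each desirable outcome to be reached with certainty in some equilibrium, as Maskin's definition does, so they do not cover a designer who is content with some of the desirable outcomes. Moreover, Theorems \ref{th.1} and \ref{th.2} make no claim about lotteries or mixed equilibria when the mechanism is infinite or when only common priors are admitted.

The proof of Theorem \ref{th.1} has three main parts. The first uses a type space with four states to show that two players cannot each overturn an outcome by promoting different rivals to it. The idea of comparing adjacent swaps by two players comes from Gibbard (1977), and the use of an independent prior to obtain equalities that deterministic outcomes cannot meet is in the spirit of Majumdar and Sen (2004). The second part shows that when an outcome depends on one player's preference over a rival, that player must also be able to secure the rival. The third builds a finite mechanism by extending that of Hermida-Rivera (2025). The proof of Theorem \ref{th.2} adds the two-player intersection argument of Moore and Repullo (1990) and Dutta and Sen (1991). The proof of Theorem \ref{th.3} uses a delegation mechanism of the kind studied by B\"orgers and Li (2019).

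Sections \ref{sec.env} and \ref{sec.mech} set up the model, and Section \ref{sec.ax} lists the axioms. Section \ref{sec.th} contains the results and their proofs. Section \ref{sec.ex} closes with examples.

\section{The Environment}\label{sec.env}

The \emph{players} are $N=\{1,\dots,n\}$, with $n\geqslant2$. The \emph{outcome set} $\Omega$ is finite, with $|\Omega|\geqslant2$. The \emph{domain} $\cR$ is either the set of all profiles $R=(R_i)_{i\in N}$ of weak orderings of $\Omega$ or the set of all profiles of strict orderings. Theorems \ref{th.1} and \ref{th.2} hold on both domains. Write $P_i$ for the strict part of $R_i$, and let
\begin{gather}
L(x,R_i)=\{y\in\Omega\mid xR_iy\},\qquad \max(A,R_i)=\{x\in A\mid A\subseteq L(x,R_i)\}.
\end{gather}
A \emph{social choice rule} is a map $\sigma:\cR\to2^\Omega\setminus\{\emptyset\}$. It \emph{contains} the rule $\sigma'$ if $\sigma'(R)\subseteq\sigma(R)$ for all $R\in\cR$.

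Let $\Delta(X)$ be the set of lotteries over a finite set $X$. An outcome is identified with the lottery that yields it for sure. The expected value of a function $u$ under a lottery $a$ is $u\cdot a$, and $\one_A$ is the indicator function of $A\subseteq\Omega$.

A \emph{type space} has a finite set of \emph{states} $T=\prod_{i\in N}T_i$. Each \emph{type} $t_i\in T_i$ has
\begin{itemize}
\item an ordering $R_i(t_i)$ allowed by the domain,
\item a utility function $u_i(t_i):\Omega\to\mathbb{R}$ that represents this ordering, and
\item a belief $\beta_i(\cdot\mid t_i)\in\Delta(T_{-i})$ with full support.
\end{itemize}
Let $R(t)=(R_i(t_i))_{i\in N}$. The type space has a \emph{common prior} if all beliefs are the conditionals of one full-support distribution on $T$. Type spaces with a single state describe \emph{complete information}.

\section{Mechanisms}\label{sec.mech}

A \emph{mechanism} is a pair $\gamma=(S,\eta)$, where $S=\prod_{i\in N}S_i$ is a product of non-empty \emph{message sets} and $\eta:S\to\Delta(\Omega)$ is an \emph{outcome function}. It is \emph{deterministic} if $\eta$ takes values in $\Omega$, and \emph{finite} if $S$ is finite.

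Fix a type space. A \emph{pure strategy} is a map $s_i:T_i\to S_i$. In a finite mechanism, a \emph{mixed strategy} is a map $s_i:T_i\to\Delta(S_i)$, and $\eta$ is extended multilinearly. A strategy profile $s$ is a \emph{(Bayesian) equilibrium} if, for all $i\in N$, $t_i\in T_i$ and $m_i\in S_i$,
\begin{gather}
\sum_{t_{-i}\in T_{-i}}\beta_i(t_{-i}\mid t_i)\;u_i(t_i)\cdot\bigl[\eta(s(t))-\eta(m_i,s_{-i}(t_{-i}))\bigr]\geqslant0.
\end{gather}
The mechanism \emph{implements} $\sigma$ on the type space \emph{in pure (mixed) strategies} if two conditions hold at every state $t\in T$:
\begin{itemize}
\item[(I1)] for every $x\in\sigma(R(t))$, some pure (mixed) equilibrium $s$ satisfies $\eta(s(t))=x$;
\item[(I2)] every pure (mixed) equilibrium $s$ satisfies $\supp\eta(s(t))\subseteq\sigma(R(t))$.
\end{itemize}
Under complete information, these conditions define Nash implementation.

A map $f:T\to\Delta(\Omega)$ is \emph{incentive compatible} if truthful reporting is an equilibrium of the mechanism $(T,f)$. It \emph{delivers $x$ at the state $t^*$} if it is incentive compatible, $f(t^*)=x$, and $\supp f(t)\subseteq\sigma(R(t))$ for all $t\in T$. If $s$ is an equilibrium of any mechanism, then $\eta\circ s$ is incentive compatible, because each type can imitate the other types of the same player.

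\section{The Axioms}\label{sec.ax}

The first axiom describes the form of a rule. Given a player $i$ and a non-empty set $A\subseteq\Omega$, the \emph{sphere} $(i,A)$ is the rule
\begin{gather}
R\mapsto\max(A,R_i).
\end{gather}
Player $i$ is its \emph{owner}. A sphere with $|A|=1$ is a \emph{constant}. Given a group $C\subseteq N$ with $|C|\geqslant2$, a \emph{proposal} $x$ and a \emph{default} $y\neq x$, the \emph{contract} $(C,x,y)$ is the rule
\begin{gather}
R\mapsto\begin{cases}\{x,y\}&\text{if }xR_jy\text{ for all }j\in C,\\ \{y\}&\text{otherwise.}\end{cases}
\end{gather}

\begin{axiom}[Libertarianism]
A rule $\sigma$ is \emph{libertarian} if there are spheres or contracts $\sigma^1,\dots,\sigma^K$, called its \emph{components}, such that $\sigma(R)=\bigcup_{k=1}^K\sigma^k(R)$ for all $R\in\cR$.
\end{axiom}

The next three axioms describe what a designer can achieve. The first keeps the mechanisms and strategies of Hermida-Rivera (2025), and it places no bound on the message sets.

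\begin{axiom}[Robust implementability]\label{ax.r}
A rule is \emph{robustly implementable} if there is a deterministic mechanism that implements it in pure strategies on every type space with a common prior.
\end{axiom}

\begin{axiom}[Stochastic implementability]\label{ax.s}
A rule is \emph{stochastically implementable} if there is a finite mechanism, not necessarily deterministic, that implements it in mixed strategies on every type space.
\end{axiom}

\begin{axiom}[Attainability]
A rule $\sigma$ is \emph{attainable} if for every type space, every state $t^*$ and every $x\in\sigma(R(t^*))$, some map delivers $x$ at $t^*$.
\end{axiom}

The last three axioms describe how a rule responds to changes in preferences. A \emph{warrant} of an outcome $x$ is a list $L=(L_j)_{j\in N}$ of sets with $x\in L_j\subseteq\Omega$ such that
\begin{gather}
(\forall R\in\cR)\bigl[(\forall j\in N)(L_j\subseteq L(x,R_j))\Rightarrow x\in\sigma(R)\bigr].
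\end{gather}
Thus, a warrant is a collection of comparisons that suffices to make $x$ desirable. Warrants of $x$ are ordered by inclusion in each coordinate, and below every warrant there is a minimal one. Write $\langle A,B\rangle_i$ for the list that assigns $A$ to player $i$ and $B$ to every other player.

\begin{axiom}[Monotonicity; Maskin, 1999]
A rule $\sigma$ is \emph{monotonic} if $(L(x,R_j))_{j\in N}$ is a warrant of $x$ whenever $x\in\sigma(R)$.
\end{axiom}

Let $R$ be a strict profile with $x\in\sigma(R)$. Suppose that $y$ lies immediately below $x$ in $R_i$, and let $R'$ be the profile obtained by swapping them in $R_i$. Player $i$ \emph{topples $x$ with $y$ at $R$} if $x\notin\sigma(R')$.

\begin{axiom}[Single rivalry]
A rule satisfies \emph{single rivalry} if, whenever one player topples $x$ with $y$ and another topples $x$ with $z$ at the same strict profile, $y=z$.
\end{axiom}

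\begin{axiom}[Replacement]
A rule satisfies \emph{replacement} if, whenever a player topples $x$ with $y$, the outcome $y$ is desirable after the swap.
\end{axiom}

\section{The Theorems}\label{sec.th}

\subsection{Three or More Players}

\begin{theorem}\label{th.1}
Let $n\geqslant3$. For any social choice rule $\sigma$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma$ is robustly implementable;
\item[(b)] $\sigma$ is stochastically implementable;
\item[(c)] $\sigma$ is libertarian.
\end{itemize}
When they hold, one finite deterministic mechanism implements $\sigma$ on every type space, both in pure and in mixed strategies.
\end{theorem}

\begin{proof}
Statement \ref{st.nec} establishes necessity, and Statement \ref{st.suf} establishes sufficiency.

\begin{statement}\label{st.nec}
For every $n\geqslant2$, a robustly or stochastically implementable rule is libertarian.
\end{statement}

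Fix a rule $\sigma$ and a mechanism $(S,\eta)$ as in Axiom \ref{ax.r} (the \emph{deterministic case}) or Axiom \ref{ax.s} (the \emph{stochastic case}). Strategies and messages are pure in the former case and may be mixed in the latter.

A \emph{limit type space} is defined like a type space, with two relaxations. Beliefs need not have full support. Utility functions need only be \emph{consistent} with the orderings, meaning that $xR_i(t_i)y$ implies $u_i(t_i)(x)\geqslant u_i(t_i)(y)$. In the deterministic case, we admit only those limit type spaces whose beliefs are limits of beliefs that have a common prior.

\begin{claim}\label{cl.lim}
For every limit type space, every state $t^*$ and every $x\in\sigma(R(t^*))$, there is an equilibrium $s$ such that $\eta\circ s$ delivers $x$ at $t^*$.
\end{claim}

Keep the states and orderings fixed. For each positive integer $k$, replace each utility function $u$ with $u+v/k$, where $v$ represents the type's ordering. Choose full-support beliefs that converge to the given ones as $k\to\infty$, and that have a common prior in the deterministic case. This defines a sequence of type spaces. By (I1) and (I2), the $k$th has an equilibrium $s^k$ with $\eta(s^k(t^*))=x$ and $\supp\eta(s^k(t))\subseteq\sigma(R(t))$ for all $t$.

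In the stochastic case, a subsequence of $(s^k)$ converges. Its limit has the required properties, since they are all closed conditions.

In the deterministic case, record for each $k$ the map $\eta\circ s^k:T\to\Omega$. Record also, for each player $i$, the set of all maps $t_{-i}\mapsto\eta(m_i,s^k_{-i}(t_{-i}))$ with $m_i\in S_i$. The equilibrium inequalities depend on a strategy profile only through its record. There are finitely many possible records, so one of them occurs for infinitely many $k$. A profile with that record is an equilibrium for all those $k$, and hence in the limit.

\medskip
Say that a message profile $m$ \emph{secures $x$ within} $L=(L_j)_{j\in N}$ if $\eta(m)=x$ and $\supp\eta(m_j',m_{-j})\subseteq L_j$ for all $j\in N$ and $m'_j\in S_j$.

\begin{claim}\label{cl.mon}
If some message profile secures $x$ within $L$, then $L$ is a warrant of $x$. If $x\in\sigma(R)$, then some message profile secures $x$ within $(L(x,R_j))_{j\in N}$. Hence, $\sigma$ is monotonic.
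\end{claim}

Let $m$ secure $x$ within $L$. Then $m$ is an equilibrium under complete information at any $R$ with $L_j\subseteq L(x,R_j)$ for all $j$. By (I2), $x\in\sigma(R)$, which proves the first assertion.

Now let $x\in\sigma(R)$. Apply Claim \ref{cl.lim} to the one-state limit type space in which each player $j$ has the ordering $R_j$ and the utility function $\one_{\Omega\setminus L(x,R_j)}$. In the resulting equilibrium, the outcome is $x$ and every payoff is zero. Thus, no deviation by $j$ gives positive probability to an outcome outside $L(x,R_j)$.

\begin{claim}\label{cl.riv}
The rule $\sigma$ satisfies single rivalry.
\end{claim}

Suppose instead that, at a strict profile $R$, player $1$ topples $x$ with $y$ and player $2$ topples $x$ with $z\neq y$. Give each player $i\in\{1,2\}$ two types: type $+$ has the ordering $R_i$, and type $-$ has the ordering after his swap. Every other player $j$ has one type, with the ordering $R_j$ and any utility function that represents it. Then $x$ is desirable at $(+,+)$, but not at $(-,+)$ or $(+,-)$. By monotonicity, it is not desirable at $(-,-)$ either.

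Take a representation of $R_1$, and lower the utility of $x$ to that of $y$. Take a representation of $R_2$, and lower the utility of $x$ to that of $z$. Rescale the resulting functions $u_1$ and $u_2$ so that
\begin{gather}
\theta_i=u_i(z)-u_i(y)\in\{-1,1\}\qquad(i=1,2).
\end{gather}
Let $Q=\Omega\setminus\{x,y,z\}$. Type $+$ of player $i$ has the utility function $u_i$, and type $-$ has $u_i-\varepsilon\one_Q$. The only tie in $u_i$ is between the two swapped outcomes, which lie outside $Q$. We can therefore fix $\varepsilon>0$ so small that each type's utility function is consistent with his ordering.

Beliefs depend on a parameter $\delta\in[0,1)$. For $\delta=0$, they come from the common prior under which players $1$ and $2$ are independently of type $+$ with probability $2/3$. For $\delta>0$, only the two types $+$ change their beliefs. The odds that the other player is of type $+$ become $(2+\delta\theta_1):1$ for player $1$ and $(2-\delta\theta_2):1$ for player $2$.

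By Claim \ref{cl.lim}, some map $f$ delivers $x$ at $(+,+)$. This holds for $\delta=0$ in the deterministic case, and for every $\delta$ in the stochastic case. Write $a=f(-,+)$, $b=f(+,-)$ and $c=f(-,-)$. None of these lotteries gives positive probability to $x$. Let
\begin{gather}
\begin{aligned}
G_1&=u_1\cdot(a-x),&\qquad H_1&=u_1\cdot(c-b),\\
G_2&=u_2\cdot(b-x),&\qquad H_2&=u_2\cdot(c-a).
\end{aligned}
\end{gather}
These are the gains, measured by $u_i$, from reporting $-$ instead of $+$ against type $+$ and against type $-$, respectively. Incentive compatibility gives
\begin{gather}\label{eq.ic}
\begin{aligned}
\varepsilon\,[2a(Q)+c(Q)-b(Q)]&\leqslant 2G_1+H_1\leqslant-\delta\theta_1G_1,\\
\varepsilon\,[2b(Q)+c(Q)-a(Q)]&\leqslant 2G_2+H_2\leqslant\delta\theta_2G_2.
\end{aligned}
\end{gather}
The left inequalities belong to the types $-$, and the right ones to the types $+$. Adding the two lines yields
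\begin{gather}\label{eq.sum}
\varepsilon\,[a(Q)+b(Q)+2c(Q)]\leqslant-\delta\,(\theta_1G_1-\theta_2G_2).
\end{gather}

Consider any lotteries $a,b,c$ over $\Omega\setminus\{x\}$ that satisfy \eqref{eq.ic} with $\delta=0$. By \eqref{eq.sum}, they are supported on $\{y,z\}$. Hence,
\begin{gather}
G_1=\theta_1a(z),\quad H_1=\theta_1[c(z)-1+b(y)],\quad G_2=-\theta_2b(y),\quad H_2=\theta_2[c(z)-a(z)].
\end{gather}
Moreover, \eqref{eq.ic} now gives $2G_1+H_1=2G_2+H_2=0$; that is,
\begin{gather}
2a(z)+c(z)-1+b(y)=0\qquad\text{and}\qquad-2b(y)+c(z)-a(z)=0.
\end{gather}
Subtracting the second equation from the first,
\begin{gather}\label{eq.third}
\theta_1G_1-\theta_2G_2=a(z)+b(y)=\tfrac13.
\end{gather}

In the deterministic case, $a(z)$ and $b(y)$ are integers, which contradicts \eqref{eq.third}. In the stochastic case, \eqref{eq.sum} shows that $\theta_1G_1-\theta_2G_2\leqslant0$ whenever $\delta>0$. Let $\delta\downarrow0$ along a sequence on which $(a,b,c)$ converges. The limit satisfies both this inequality and \eqref{eq.ic} with $\delta=0$, which again contradicts \eqref{eq.third}.

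\medskip
Call a warrant $L$ of $x$ \emph{personal} if $L=\langle A,\{x\}\rangle_i$ for some $i$ and $A$. Call it \emph{binary} if there is some $y\neq x$ such that $L_j\subseteq\{x,y\}$ for all $j$.

\begin{claim}\label{cl.shape}
Under monotonicity and single rivalry, every minimal warrant is personal or binary.
\end{claim}

Let $L$ be a minimal warrant of $x$. Suppose that $y\in L_i\setminus\{x\}$ and $z\in L_j\setminus\{x\}$, where $i\neq j$. Choose a strict profile $R$ with $L(x,R_k)=L_k$ for all $k$, with $y$ immediately below $x$ for $i$, and with $z$ immediately below $x$ for $j$. Then $x\in\sigma(R)$. If $x$ survived either swap, monotonicity would give a smaller warrant. Thus, $i$ topples $x$ with $y$ and $j$ topples $x$ with $z$, so $y=z$. Consequently, if at least two of the sets $L_k\setminus\{x\}$ are non-empty, then all the non-empty ones equal the same singleton.

\begin{claim}\label{cl.inh}
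Let $L$ be a minimal warrant of $x$, and let $y\in L_i\setminus\{x\}$. If $L_j\subseteq\{x,y\}$ for all $j\neq i$, then $\langle L_i,\{y\}\rangle_i$ is a warrant of $y$.
\end{claim}

Let $O=\{j\neq i\mid L_j=\{x\}\}$, and define types as follows.
\begin{itemize}
\item Every player $j\in N$ has a type $0$. Its ordering $R_j$ is strict, with $L(x,R_j)=L_j$, and its utility function is $\one_{\Omega\setminus L_j}$.
\item Every player $j\in O$ also has a type $1$. Its ordering is strict and ranks $y$ last, and its utility function is constant.
\item Player $i$ also has a type $1$. Its ordering $R_i'$ is strict, with $L(y,R_i')=L_i$, and its utility function is $\one_{(\Omega\setminus L_i)\cup\{y\}}$.
\end{itemize}
Let $t^*$ be the state in which everyone is of type $0$. Let $t^\circ$ be the state in which exactly the members of $O$ are of type $1$. Let $t'$ differ from $t^\circ$ only in that $i$ is of type $1$.

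Let $\pi$ be the distribution under which the members of $O$ are independently of type $1$ with probability $1/n$, while everyone else is of type $0$. Type $1$ of player $i$ is certain of $t^\circ_{-i}$. Every other type holds the conditional of $\pi$. These beliefs are the limits, as $k\to\infty$, of the conditionals of the priors proportional to
\begin{gather}
\pi+k^{-1}(\text{point mass on }t')+k^{-2}(\text{uniform distribution on }T).
\end{gather}
Since $L$ is a warrant, $x\in\sigma(R(t^*))$. Claim \ref{cl.lim} therefore gives an equilibrium $s$ such that $\eta\circ s$ delivers $x$ at $t^*$. There are three steps.

The first step shows that the outcome is $x$ throughout the support of $\pi$. Let $q(t)$ be the probability that $\eta(s(t))$ gives to $\Omega\setminus\{x\}$, and take expectations under $\pi$. Type $0$ of a player $j\in O$ earns $\E[q\mid t_j=0]$. By independence, he would earn $\E[q\mid t_j=1]$ by imitating type $1$. Hence, $\E[q\mid t_j=1]\leqslant\E[q\mid t_j=0]$, and so $\E[q\mid t_j=1]\leqslant\E[q]$. Since $q\geqslant0$ and $q(t^*)=0$,
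\begin{gather}
\E[q]\leqslant\sum_{j\in O}\frac1n\,\E[q\mid t_j=1]\leqslant\frac{n-1}{n}\,\E[q].
\end{gather}
Thus, $\E[q]=0$. In particular, $\eta(s(t^\circ))=x$.

The second step shows that $s(t^\circ)$ secures $x$ within $L$. By the first step, type $0$ of any player $j$ earns zero. His utility function is non-negative, and he gives positive probability to $t^\circ_{-j}$. Any message that gave positive probability to $\Omega\setminus L_j$ against $s_{-j}(t^\circ_{-j})$ would therefore be a profitable deviation for him.

The third step shows that $y\in\sigma(R(t'))$. Some message of player $i$ gives positive probability to $y$ against $s_{-i}(t^\circ_{-i})$. Otherwise, $s(t^\circ)$ would secure $x$ within the list obtained by deleting $y$ from $L_i$, and Claim \ref{cl.mon} would contradict the minimality of $L$. Hence, type $1$ of player $i$ earns a positive payoff in equilibrium. By the second step, the lottery $\eta(s(t'))$ is supported on $L_i$, where only $y$ gives him positive utility. Therefore, $y\in\supp\eta(s(t'))\subseteq\sigma(R(t'))$.

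At $R(t')$, every player $j\neq i$ ranks $y$ last: by construction if $j\in O$, and because $L_j=\{x,y\}$ otherwise. Monotonicity now proves the claim.

\begin{claim}
Whenever $x\in\sigma(R)$, the rule $\sigma$ contains a sphere or a contract that selects $x$ at $R$.
\end{claim}

Choose a minimal warrant $L$ of $x$ with $L_j\subseteq L(x,R_j)$ for all $j$.

Suppose first that $L$ is personal, say $L=\langle A,\{x\}\rangle_i$. Then $\langle A,\{y\}\rangle_i$ is a warrant of $y$ for every $y\in A$: by assumption if $y=x$, and by Claim \ref{cl.inh} otherwise. Thus, $\sigma$ contains the sphere $(i,A)$, which selects $x$ at $R$.

Suppose now that $L$ is not personal. By Claim \ref{cl.shape}, there are an outcome $y\neq x$ and a group $C$ with $|C|\geqslant2$ such that $L_j=\{x,y\}$ for $j\in C$ and $L_j=\{x\}$ otherwise. Pick $i\in C$. By Claim \ref{cl.inh}, $\langle\{x,y\},\{y\}\rangle_i$ is a warrant of $y$. If it were minimal, Claim \ref{cl.inh} with $x$ and $y$ exchanged would make $\langle\{x,y\},\{x\}\rangle_i$ a warrant of $x$. That warrant would be strictly below $L$, which is impossible. Hence, $y$ has a smaller warrant, and the only candidate is $(\{y\},\dots,\{y\})$. Thus, $y$ is desirable at every profile. It follows that $\sigma$ contains the contract $(C,x,y)$, which selects $x$ at $R$.

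\medskip
Therefore, $\sigma$ is the union of the finitely many spheres and contracts that it contains. This proves Statement \ref{st.nec}.

\begin{statement}\label{st.suf}
If $n\geqslant3$ and $\sigma$ is libertarian, then one finite deterministic mechanism implements $\sigma$ on every type space, both in pure and in mixed strategies.
\end{statement}

Let $\sigma^1,\dots,\sigma^K$ be the components of $\sigma$. A player's message has three parts:
\begin{itemize}
\item an index in $\{1,\dots,K\}$;
\item for each sphere that he owns, an outcome in that sphere's set;
\item for each contract to whose group he belongs, a \emph{yes} or a \emph{no}.
\end{itemize}
If at least $n-1$ players name the same index, the component with that index is \emph{active}. There is at most one such index, since $n\geqslant3$. Otherwise, $\sigma^1$ is active. An active sphere yields the outcome named by its owner. An active contract yields its proposal if its whole group says yes, and its default otherwise. Fix any type space.

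\begin{claim}
Condition (I1) holds, with pure equilibria.
\end{claim}

Let $\omega\in\sigma^k(R(t))$, and let all types of all players name the index $k$. No unilateral deviation changes the active component, so only the choices that concern $\sigma^k$ matter. If $\sigma^k$ is a sphere $(i,A)$, let each type of $i$ name one of his best outcomes in $A$, with $t_i$ naming $\omega$. If $\sigma^k$ is a contract and $\omega$ is its proposal, let a type say yes exactly when he weakly prefers the proposal to the default. If $\omega$ is its default, let all types say no; then nobody can change the outcome, as the group has at least two members. In each case, these strategies form an equilibrium with outcome $\omega$ at $t$.

\begin{claim}
Condition (I2) holds for all equilibria, pure or mixed.
\end{claim}

Suppose that an equilibrium gives positive probability, at a state $t$, to a pure message profile $m$ whose outcome $\omega$ is not in $\sigma(R(t))$. Let $\sigma^k$ be active at $m$.

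If $\sigma^k$ is a sphere $(i,A)$, then $t_i$ strictly prefers some $\omega'\in A$ to $\omega$. Let $m'_i$ differ from $m_i$ only by naming $\omega'$ for that sphere. If $\sigma^k$ is a contract, then $\omega$ is its proposal, and some member $i$ of its group strictly prefers the default $\omega'$ at $t$. Let $m_i'$ differ from $m_i$ only by saying no to that contract.

Against any messages of the others, the switch from $m_i$ to $m_i'$ either leaves the outcome unchanged or turns $\omega$ into $\omega'$. It does the latter against $m_{-i}$, to which $t_i$ gives positive probability. Hence, $m_i$ is not a best reply for $t_i$, which is a contradiction.\footnote{Full support is used only to ensure that each type in $t$ considers $t$ possible. The mechanism therefore also works, at all states of positive probability, under common priors without full support.}
\end{proof}

\subsection{Two Players}

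\begin{theorem}\label{th.2}
Let $n=2$. For any social choice rule $\sigma$, the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma$ is robustly implementable;
\item[(b)] $\sigma$ is stochastically implementable;
\item[(c)] $\sigma$ is a single sphere, or a union of contracts that all have the same default.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity again comes first.

\begin{statement}
Each of (a) and (b) implies (c).
\end{statement}

By Statement \ref{st.nec}, $\sigma$ is libertarian. Let $L$ be a warrant of $x$, and let $L'$ be a warrant of $x'$. Apply Claim \ref{cl.mon} to profiles at which these lists are the lower contour sets of $x$ and $x'$. This gives a message profile $m$ that secures $x$ within $L$, and a message profile $m'$ that secures $x'$ within $L'$. The lottery $\eta(m_1',m_2)$ is supported on both $L_1$ and $L_2'$. Hence,
\begin{gather}\label{eq.int}
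L_1\cap L_2'\neq\emptyset\qquad\text{for all warrants $L$ and $L'$}.
\end{gather}

Suppose that some component is a sphere with at least two outcomes; by symmetry, let it be $(1,A)$. Each $a\in A$ has the warrant $(A,\{a\})$. By \eqref{eq.int}, every warrant $L$ then satisfies $A\subseteq L_1$. Constants, spheres of player $2$ and defaults of contracts all yield warrants with $|L_1|=1$, so none of them occurs. Thus, every component is a sphere $(1,B)$ with $A\subseteq B$. Exchanging the roles of $A$ and $B$ gives $B\subseteq A$, so $\sigma$ is the sphere $(1,A)$.

Otherwise, every component is a constant or a contract. If $y$ is a constant's outcome or a contract's default, then $(\{y\},\{y\})$ is a warrant. By \eqref{eq.int}, there is only one such $y$. Hence, $\sigma$ is a constant or a union of contracts with default $y$.

\begin{statement}
Condition (c) implies (a) and (b).
\end{statement}

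A sphere is implemented by letting its owner name an outcome in its set. For contracts with default $y$ and set of proposals $X$, let each player name an element of $X\cup\{y\}$. The outcome is the named element if they agree, and $y$ otherwise.

It is an equilibrium for all types to name $y$. For each $x\in X$, it is also an equilibrium for each type to name $x$ if he weakly prefers $x$ to $y$, and to name $y$ otherwise. This gives (I1). Now suppose that some $x\in X$ has positive probability at a state $t$ in a pure or mixed equilibrium. Naming $x$ can only yield $x$ or $y$, and each type in $t$ expects it to yield $x$ with positive probability. Naming $y$ guarantees $y$. Hence, both types weakly prefer $x$ to $y$, which gives (I2).
\end{proof}

\subsection{Rights, Unanimity \& Symmetry}

Say that player $i$ has a \emph{right} over a pair of distinct outcomes if, whenever he strictly prefers one of them, the other is not desirable. A rule is \emph{unanimous} if it selects only $x$ whenever $x$ is every player's unique best outcome. It is \emph{anonymous} if it is invariant under permutations of the players, and \emph{neutral} if it commutes with permutations of the outcomes.

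\begin{corollary}\label{cor}
Let $\sigma$ be robustly or stochastically implementable.
\begin{itemize}
\item[(i)] Suppose that player $i$ has a right over $\{x,y\}$, and that $x$ is desirable at some profile. Then $\sigma$ contains a sphere $(i,A)$ with $x,y\in A$, and no other player has a right over a pair that includes $x$ or $y$.
\item[(ii)] If $\sigma$ is unanimous, then there is a non-empty group $C$ such that $\sigma(R)=\bigcup_{i\in C}\max(\Omega,R_i)$ for all $R$.
\item[(iii)] If $\sigma$ is anonymous and neutral, then there is some $r\in\{1,\dots,|\Omega|\}$ such that
\begin{gather}
\sigma(R)=\{x\in\Omega\mid(\exists i\in N)(|L(x,R_i)|\geqslant r)\}\qquad\text{for all }R.
\end{gather}
When $n\geqslant3$, all these rules are robustly and stochastically implementable.
\end{itemize}
\end{corollary}

\begin{proof}
By Statement \ref{st.nec}, $\sigma$ is libertarian.

(i) Take a component that sometimes selects $x$. Because of the right, neither $x$ nor $y$ is the default of a component. A contract with proposal $x$ would therefore select $x$ when everyone ranks $y$ first and $x$ second, violating the right. Hence, the component is a sphere $(j,A)$ with $x\in A$. If $j\neq i$, the right is violated when $j$ ranks $x$ first and $i$ ranks $y$ first. If $j=i$ and $y\notin A$, it is violated when $i$ ranks $y$ first and $x$ second. Thus, $j=i$ and $x,y\in A$. Each of $x$ and $y$ is then desirable whenever $i$ ranks it first, so no other player can exclude it.

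(ii) No outcome is always desirable, so no component is a contract. A sphere $(i,A)$ with $A\neq\Omega$ violates unanimity when everyone's unique best outcome is the same element of $\Omega\setminus A$.

(iii) Every contract contains a constant, so $\sigma$ contains some sphere. Let $r$ be the smallest size of such a sphere. By anonymity and neutrality, $\sigma$ contains all spheres of size $r$, and their union is the displayed rule. If $r=1$, that rule always selects $\Omega$, and so does $\sigma$. If $r>1$, all components of $\sigma$ are spheres of size at least $r$, and the displayed rule contains them. The last sentence follows from Theorem \ref{th.1}.
\end{proof}

\subsection{Ignoring Undesirable Equilibria}

\begin{theorem}\label{th.3}
Let $n\geqslant2$, and let $\cR$ be the set of all strict profiles. A social choice rule is attainable if and only if it satisfies monotonicity, single rivalry and replacement. In that case, the delivering maps can be taken to be deterministic.
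\end{theorem}

\begin{proof}
Each direction is treated in its own statement.

\begin{statement}
An attainable rule satisfies monotonicity, single rivalry and replacement.
\end{statement}

The set of maps $T\to\Delta(\Omega)$ is compact. The approximation used in Claim \ref{cl.lim} therefore shows that desirable outcomes can also be delivered on every limit type space.

Let $x\in\sigma(R)$, and let $R_i'$ be any strict ordering. Give each player $j\neq i$ one type, with the ordering $R_j$. Give player $i$ two types. The first has the ordering $R_i$ and the utility function $\one_{\Omega\setminus L(x,R_i)}$. The second has the ordering $R_i'$ and the utility function $\one_U$, where $U=\{\omega\mid\omega R_i'x\}$. Deliver $x$ at the first type's state. Since neither type gains by imitating the other, the second type's lottery is supported on both $L(x,R_i)$ and $U$. Hence,
\begin{gather}
L(x,R_i)\cap U\cap\sigma(R_i',R_{-i})\neq\emptyset.
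\end{gather}
If $L(x,R_i)\subseteq L(x,R'_i)$, then $L(x,R_i)\cap U=\{x\}$. Changing one ordering at a time thus proves monotonicity. If $R_i'$ swaps $x$ with the outcome $y$ immediately below it, then $L(x,R_i)\cap U=\{x,y\}$, which proves replacement. Finally, the stochastic case of Claim \ref{cl.riv} used only monotonicity and the existence of delivering maps on limit type spaces. It therefore proves single rivalry here too.

\begin{statement}
A rule $\sigma$ that satisfies monotonicity, single rivalry and replacement is attainable with deterministic maps.
\end{statement}

A \emph{ballot} between distinct outcomes $x$ and $y$ is a function $v:\cR\to\{x,y\}$ of the following form. There is a family $W$ of subsets of $N$, closed under supersets, such that $v(R)=x$ exactly when $\{j\mid xP_jy\}\in W$. No player can gain in a ballot by misreporting his ordering. Call the ballot \emph{admissible} if $v(R)\in\sigma(R)$ for all $R$.

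\begin{claim}\label{cl.bal}
Let $L$ be a warrant of $x$ with $L_j\subseteq\{x,y\}$ for all $j$, where $y\neq x$. Then some admissible ballot between $x$ and $y$ selects $x$ at every $R$ with $L_j\subseteq L(x,R_j)$ for all $j$.
\end{claim}

Let $W$ consist of the sets $C\subseteq N$ such that assigning $\{x,y\}$ to the members of $C$, and $\{x\}$ to everyone else, gives a warrant of $x$. This family is closed under supersets and contains $N$. Its ballot $v$ selects $x$ at the required profiles, and it selects $x$ only when $x$ is desirable.

Suppose that $v(R)=y$. Take a maximal set $C\notin W$ that includes $\{j\mid xP_jy\}$, and a player $i\notin C$. Consider a profile at which $x$ and $y$ are everyone's two worst outcomes, and exactly the members of $C\cup\{i\}$ prefer $x$. There, $x$ is desirable, since $C\cup\{i\}\in W$. Player $i$ topples it with $y$, by monotonicity and because $C\notin W$. By replacement and monotonicity, $y$ is desirable whenever all players outside $C$ prefer it to $x$. Hence, $y\in\sigma(R)$, and $v$ is admissible.

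\medskip
Now fix a type space, a state $t^*$ and an outcome $x\in\sigma(R(t^*))$. Choose a minimal warrant $L$ of $x$ with $L_j\subseteq L(x,R_j(t_j^*))$ for all $j$. By Claim \ref{cl.shape}, it is binary or personal. If it is binary, let $v$ be the ballot from Claim \ref{cl.bal}. Then $f(t)=v(R(t))$ delivers $x$ at $t^*$.

Suppose instead that $L=\langle A,\{x\}\rangle_i$, and let
\begin{gather}
D=\{d\in A\mid\langle A,\{d\}\rangle_i\text{ is a warrant of }d\}.
\end{gather}
Then $x\in D$. An \emph{option} is either a constant function on $\cR$ with value in $D$, or an admissible ballot between two elements of $A$. Assign to each type $t_i$ an option $v_{t_i}$ that maximises his expected utility when all orderings are reported truthfully. Assign the constant $x$ to $t_i^*$; this is optimal, since $x$ is his best outcome in $A$. For every other type, choose an admissible ballot whenever one is optimal. Define
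\begin{gather}
f(t)=v_{t_i}(R(t)).
\end{gather}
Then $f(t^*)=x$. The map $f$ is incentive compatible, because no option can be manipulated, only player $i$ affects which option is used, and each of his types receives an optimal one.

\begin{claim}
For every state $t$, $f(t)\in\sigma(R(t))$.
\end{claim}

This is immediate if $v_{t_i}$ is an admissible ballot. If $t_i=t_i^*$, it follows from the warrant $L$. Otherwise, $t_i$ is assigned a constant $d\in D$, and no admissible ballot is optimal for him. Take a minimal warrant $\langle B,\{d\}\rangle_i$ of $d$ with $B\subseteq A$. It suffices to show that $d$ is the best outcome in $B$ for $t_i$.

Suppose that $t_i$ strictly prefers some $e\in B$ to $d$. Consider a profile $R'$ at which $L(d,R'_i)=B$, the outcome $e$ lies immediately below $d$ for $i$, and every other player ranks $d$ last and $e$ second to last. By minimality and monotonicity, $i$ topples $d$ with $e$. By replacement and monotonicity, $\langle B,\{d,e\}\rangle_i$ is a warrant of $e$. Take a minimal warrant $L'$ of $e$ below it.

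If $L'_j=\{e\}$ for all $j\neq i$, then $e\in D$, and the constant $e$ is a better option than $d$. Otherwise, $L'_j=\{d,e\}$ for some $j\neq i$, and Claim \ref{cl.shape} gives $L'_k\subseteq\{d,e\}$ for all $k$. Claim \ref{cl.bal} then provides an admissible ballot between $e$ and $d$. That ballot is at least as good for $t_i$ as the constant $d$, so it is optimal. Both cases contradict the choice of $v_{t_i}$.
\end{proof}

\section{Examples}\label{sec.ex}

The following examples separate robust implementability, attainability and strategy-proofness. Preferences are strict throughout.

\subsection{A Sphere \& a Contract}

Three flatmates, Dora, Eli and Femi, must decide how to use their living room. Dora may practise the piano ($p$) or draw ($d$), Eli and Femi may watch a film ($w$), or the room may stay empty ($e$). Take the union of Dora's sphere over $\{p,d\}$ and the contract between Eli and Femi with proposal $w$ and default $e$. By Theorem \ref{th.1}, this rule is robustly implementable. If Dora prefers the piano to drawing, and the other two prefer the film to an empty room, it selects $\{p,w,e\}$.

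One might wish to drop $e$ exactly when Eli and Femi both prefer $w$ to it. The modified rule selects no outcome at every profile, so it contains no contract. Nor does it contain a sphere that includes $w$, since no single flatmate can make $w$ desirable. Hence, it is not robustly implementable. The default must remain possible even when both parties would gain by leaving it.

\subsection{Majority Rule \& the Pareto Rule}

Consider majority rule between two outcomes, with an odd number $n\geqslant3$ of players. It is a ballot, so it is attainable. However, it contains no constant, no contract and no sphere with two outcomes. Hence, it is neither robustly nor stochastically implementable.

Now let $|\Omega|\geqslant3$ and $n\geqslant2$, and consider the rule that selects all Pareto efficient outcomes. Let $x$, $y$ and $z$ be everyone's three best outcomes, with
\begin{gather}
z\,P_1\,x\,P_1\,y,\qquad y\,P_2\,x\,P_2\,z,\qquad y\,P_j\,z\,P_j\,x\quad(j\geqslant3).
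\end{gather}
The compromise $x$ is efficient. Player $1$ topples it with $y$, and player $2$ topples it with $z$. Single rivalry fails, so the Pareto rule is not even attainable.

\subsection{An Agenda Setter}\label{sub.agenda}

Let $\Omega=\{x,y,z\}$, where $x$ is a status quo and $y$ and $z$ are reforms. Consider the rule
\begin{gather}
\sigma(R)=\max(\{x,y\},R_2)\cup\max(\{x,z\},R_2)\cup\bigl(\{x\}\cap\max(\Omega,R_1)\bigr).
\end{gather}
It is monotonic. A reform can be toppled only by player $2$ and only with $x$, which is then desirable. The status quo can be toppled by player $1$ only if he ranks it first, and by player $2$ only if player $1$ does not. Once it is toppled, player $2$ ranks it last, so both reforms are desirable. Thus, single rivalry and replacement hold, and $\sigma$ is attainable. To deliver $x$ when player $1$ ranks it first, let him either keep the status quo or propose one reform, which player $2$ accepts or rejects.

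Player $1$'s best proposal may depend on his beliefs, and no strategy-proof function $v:\cR\to\Omega$ can take the place of this procedure. Suppose that $v$ is strategy-proof and always selects from $\sigma$. Suppose also that it selects $x$ at a profile where player $1$ ranks $x$ first and everyone else ranks it last. Keep the other players' orderings fixed. If player $1$ ranks $y$ first and $x$ second, he must obtain an outcome at least as good as $x$. Since $x$ is no longer desirable, he obtains $y$. Likewise, he obtains $z$ if he ranks $z$ first and $x$ second.

By the theorem of Gibbard (1973) and Satterthwaite (1975), a strategy-proof function from all strict profiles onto three or more outcomes is dictatorial. Here the dictator must be player $1$. But then $v$ selects $y$ when player $1$ ranks it first and player $2$ prefers $x$, although $y$ is not desirable there. Hence, $\sigma$ is attainable without being a union of strategy-proof functions.

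Every libertarian rule is such a union: a sphere is itself strategy-proof, and a contract is the union of a constant and a ballot. Thus, $\sigma$ is not robustly implementable. The belief-free form found in Theorems \ref{th.1} and \ref{th.2} does not follow from incentive compatibility on all type spaces alone; it also requires the absence of undesirable equilibria.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber\`a, S., Dutta, B. and Sen, A. (2001). Strategy-proof social choice correspondences. \emph{Journal of Economic Theory} 101, 374--394.
\item Bergemann, D. and Morris, S. (2005). Robust mechanism design. \emph{Econometrica} 73, 1771--1813.
\item Bergemann, D. and Morris, S. (2008). Ex post implementation. \emph{Games and Economic Behavior} 63, 527--566.
\item Bergemann, D. and Morris, S. (2011). Robust implementation in general mechanisms. \emph{Games and Economic Behavior} 71, 261--281.
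\item Berlin, I. (1958). \emph{Two Concepts of Liberty}. Oxford: Clarendon Press.
\item B\"orgers, T. and Li, J. (2019). Strategically simple mechanisms. \emph{Econometrica} 87, 2003--2035.
\item Ching, S. and Zhou, L. (2002). Multi-valued strategy-proof social choice rules. \emph{Social Choice and Welfare} 19, 569--580.
\item Duggan, J. and Schwartz, T. (2000). Strategic manipulability without resoluteness or shared beliefs: Gibbard--Satterthwaite generalized. \emph{Social Choice and Welfare} 17, 85--93.
\item Dutta, B. and Sen, A. (1991). A necessary and sufficient condition for two-person Nash implementation. \emph{Review of Economic Studies} 58, 121--128.
\item Gibbard, A. (1973). Manipulation of voting schemes: A general result. \emph{Econometrica} 41, 587--601.
\item Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica} 45, 665--681.
\item Hermida-Rivera, H. (2025). The implementability of liberalism. arXiv preprint, June 2025.
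\item Majumdar, D. and Sen, A. (2004). Ordinally Bayesian incentive compatible voting rules. \emph{Econometrica} 72, 523--540.
\item Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 23--38.
\item Moore, J. and Repullo, R. (1990). Nash implementation: A full characterization. \emph{Econometrica} 58, 1083--1099.
\item Saijo, T., Sj\"ostr\"om, T. and Yamato, T. (2007). Secure implementation. \emph{Theoretical Economics} 2, 203--229.
\item Satterthwaite, M. A. (1975). Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory} 10, 187--217.
\item Sen, A. K. (1970). The impossibility of a Paretian liberal. \emph{Journal of Political Economy} 78, 152--157.
\end{list}

\end{document}
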